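# Identification Time of the Learning Method for Overlapping and Biased Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—The identification time of the Nagumo–Noda (normalized LMS) method is estimated for the overlapping input vectors of a tapped delay line. Measurements are noise free, and the time refers to the least favorable weighting function of length $N$.

For independent, identically distributed samples with mean $\mu$, variance $\sigma^2>0$, and bounded standardized twelfth moment, the time is of the exact order $N+N^2\mu^2/\sigma^2$. This holds for large $N$, uniformly in $\mu/\sigma$, at any fixed error-correcting coefficient in $(0,2)$ and any fixed relative error not exceeding $1/2$. A constant offset therefore costs a factor of order $N$, which the theory of independent input vectors does not predict.

For independent samples with a common symmetric distribution having no atom at zero, the order $N$ is obtained without moment conditions. For inputs with independent fair signs and arbitrary amplitudes, a necessary and sufficient condition for convergence is given in terms of the amplitudes alone.

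## I. Introduction

Nagumo and Noda[1] identify a linear system by a projection rule of Kaczmarz type.[2] Their condition for convergence involves the unknown error. Their formula for the identification time requires symmetric samples and input vectors that do not overlap. Their simulations suggested that overlap does no harm and may even help.

Later rate formulas mostly rest on independent input vectors or on simplified models.[3] Exponential stability is known for dependent inputs under excitation conditions.[4] The delay line has also been studied by exact moment recursions for short filters and by approximations for long ones.[5] These works do not appear to determine the order of the identification time in $N$ and in the input mean. That order is found here.

The closest precedents for a slowdown concern cyclically ordered equations and vector autoregressive data, rather than a delay line.[6] Three familiar ideas are used below: the expansion of the output error in earlier corrections,[7] the notch action of an adaptive filter on a spectral line,[8] and the weighted energy method for transport equations.[9]

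## II. Formulation of Learning Identification

Let $x_k$ $(k\in\mathbb Z)$ be the input, and put $\mathbf x_j=(x_j,x_{j-1},\dots,x_{j-N+1})'$. Components are numbered $i=0,\dots,N-1$. Let $\phi_j=\mathbf x_j/\|\mathbf x_j\|$, with $\phi_j=0$ if $\mathbf x_j=0$. The difference $u_j$ between the weighting functions of the system and of the identifier obeys

$$u_{j+1}=u_j-\alpha(\phi_j,u_j)\phi_j\qquad(j\ge0,\ 0<\alpha<2),\tag{1}$$

so that

$$\|u_j\|^2-\|u_{j+1}\|^2=\alpha(2-\alpha)(\phi_j,u_j)^2 .\tag{2}$$

The initial error $u_0$ is nonrandom. The "identification time" $\tau(\varepsilon)$, counted in samples, is the least $j$ such that $E\|u_j\|^2\le\varepsilon^2$ for every unit vector $u_0$.

In the case analyzed by Nagumo and Noda, each correction uses $N$ new symmetric samples. The number of samples required is then approximately

$$\frac{2N^2}{\alpha(2-\alpha)}\ln\varepsilon^{-1}.\tag{3}$$

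## III. Identification Time for an Input with Arbitrary Mean

**Theorem 1.** *Let the $x_k$ be independent and identically distributed, with mean $\mu$, variance $\sigma^2>0$, and $E|x_k-\mu|^{12}\le M\sigma^{12}$. Put*

$$\Theta\triangleq N+N^2\mu^2/\sigma^2 .\tag{4}$$

*There are positive constants $c,C,N_0$, depending only on $\alpha$ and $M$, such that for $N\ge N_0$,*

$$E\|u_j\|^2\le2e^{-cj/\Theta}\|u_0\|^2\qquad(j\ge0),\tag{5}$$

$$c\,\Theta\le\tau(\varepsilon)\le C\,\Theta\ln\varepsilon^{-1}\qquad(0<\varepsilon\le1/2).\tag{6}$$

*If the distribution is fixed, has moments of all orders, and has $\mu\ne0$, then for fixed $\alpha\in(0,2)$ and $\varepsilon\in(0,1)$,*

$$\liminf_{N\to\infty}\frac{\tau(\varepsilon)}{N^2}\ge\frac{\mu^2}{\sigma^2}\,\frac{\ln\varepsilon^{-1}}{\operatorname{Re}\lambda_*},\tag{7}$$

*where $\lambda_*\approx2.0888+7.4615\sqrt{-1}$ is a root of $e^\lambda=1+\lambda$.*

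The proof occupies Appendices I–IV. By (7), the logarithm in (6) is also needed. The constant in (7) is not claimed to be sharp.

For comparison, suppose that the vectors $\mathbf x_j$ were independent, with the same marginal distribution. For a unit vector $u$, Hölder's inequality and the fourth-moment bound give $E|(\mathbf x_j,u)|\ge c\sigma$. Schwarz's inequality then gives $E(\phi_j,u)^2\ge c^2\sigma^2/E\|\mathbf x_j\|^2$. By (2), $O(N(1+\mu^2/\sigma^2)\ln\varepsilon^{-1})$ corrections would suffice.

For fixed $\mu\neq0$, that prediction is too small by a factor of order $N$. The discrepancy begins when $|\mu|/\sigma$ is of order $N^{-1/2}$. For example, a fair binary input with levels $\pm1$ attains a 1% error in $O(N)$ samples. With levels $0$ and $1$, it needs more than $2.2N^2$ samples for each fixed $\alpha$ and large $N$.

The mechanism may be interpreted as follows. The offset creates a notch at zero frequency, so that a smooth error with zero sum is hardly damped. Its mean $f$ drifts along the taps instead. With $y=i/N$ and $t=j\sigma^2/(N^2\mu^2)$, the motion is formally

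$$\partial_tf+\partial_yf=f(t,1),\qquad f(t,0)=0,\qquad\int_0^1f\,dy=0,\tag{8}$$

and $-\lambda_*$ is an eigenvalue of this problem. Equation (8) is only a guide. The proof uses its discrete counterpart, with all remainders estimated.

## IV. Some Further Results for Symmetric Inputs

### A. Inputs Without Moments

**Theorem 2.** *Let the $x_k$ be independent, with a common symmetric distribution having no atom at zero. There is an absolute constant $c>0$ such that, for all $N\ge1$ and $0<\alpha<2$,*

$$E\|u_j\|^2\le2\exp\{-c\,\alpha(2-\alpha)j/N\}\,\|u_0\|^2 .\tag{9}$$

*Conversely, for $0<\varepsilon<1$, $\tau(\varepsilon)\ge(1-\varepsilon^2)N$. If $|1-\alpha|\ge1/2$, then also $\tau(\varepsilon)\ge N\ln\varepsilon^{-1}/\{\alpha(2-\alpha)\}$.*

Thus, under the hypothesis on the samples that leads to (3), correcting at every sample saves a factor of order $N$.

### B. Nonstationary Inputs

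**Theorem 3.** *Let the amplitudes $|x_k|$ be arbitrary fixed numbers, and let the signs be independent and fair. The component $u_j(i)$ tends to zero almost surely, for every starting instant and initial error, if and only if*

$$\sum_{j\ge0}\pi_j(i)=\infty,\qquad\pi_j(i)\triangleq\phi_j(i)^2 .\tag{10}$$

The numbers $\pi_j(i)$ depend only on the amplitudes. Both theorems are proved in Appendix V.

## V. Conclusion

For long filters with independent, identically distributed samples of bounded standardized twelfth moment, the worst-case identification time was shown to be of order $N+N^2\mu^2/\sigma^2$. The assumption of independent input vectors thus gives the correct order for a centered input, and an incorrect order for a fixed nonzero mean. For symmetric inputs the moment condition was removed, and a criterion for convergence that does not involve the unknown error was obtained.

## Appendix I
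## Two Auxiliary Estimates

The symbol $\lesssim$ hides a constant depending only on $M$ and $\alpha$. In Lemmas 1–3 it does not depend on $\alpha$. Write $|Z|_p=(E\|Z\|^p)^{1/p}$, and let $\mathbf 1$ be the vector of ones. The variables $\xi_a$ are independent, with mean $0$, variance $1$, and $E\xi_a^4\le M$.

**Lemma 1.** *For finite nonrandom arrays,*

$$E\Big(\sum A_{ad}\xi_a\xi_d\Big)^2\lesssim\sum A_{ad}^2+\Big(\sum_aA_{aa}\Big)^2 .\tag{11}$$

*If $A_{abd}=0$ whenever $a=b$, then*

$$E\Big(\sum A_{abd}\xi_a\xi_b\xi_d\Big)^2\lesssim\sum A_{abd}^2+\sum_b\Big(\sum_aA_{aba}\Big)^2+\sum_a\Big(\sum_bA_{abb}\Big)^2 .\tag{12}$$

*Proof.* Replace each $\xi_a^2$ by $1+(\xi_a^2-1)$. The ones produce the contracted sums. Every other term is a product of centered functions of distinct variables. Two such terms are orthogonal unless their index sets coincide, and at most six terms share an index set. ∎

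The next lemma controls the first steps, while arbitrary old samples remain in the delay line.

**Lemma 2.** *For $0\le j<t$, let $p_j=\psi_j+\chi_j$. Assume that:*

- *$\psi_j$ is nonrandom, and $\psi_j(i)=\nu$ for $i\le j$;*
- *$\chi_j(i)=\beta_{ji}\xi_{j-i}$ for $i\le j$, and $\chi_j(i)=0$ for $i>j$;*
- *the $\beta_{ji}$ are nonrandom, $\beta_{ji}^2\le q_{j-i}$, and $\sum_{0\le a<t}q_a\le Q$, where $Q\ge1$.*

*Let $u_0$ be a nonrandom unit vector, and let $u_{j+1}=u_j-g_jp_j$, with $\|u_j\|\le1$ and $\sum_{j<t}E[g_j^2+(p_j,u_j)^2]\le\delta^2$. Then*

$$1-\|Eu_t\|^2\lesssim\sqrt Q\,\delta+Q\delta^2+|\nu|\sqrt{tNQ}\,\delta^2 .\tag{13}$$

*Proof.* Put $m_j=Eu_j$, $\bar g_j=Eg_j$, and $k_j=E[g_j\chi_j]-\bar g_j\chi_j$. Since $(\psi_j,m_j)=E(p_j,u_j)-E(\chi_j,u_j)$,

$$\|m_j\|^2-\|m_{j+1}\|^2\le2E[g_j(p_j,m_j)]=2\bar g_jE(p_j,u_j)+2E(k_j,u_j).$$

The first terms on the right sum to at most $\delta^2$. The vector $K_l=\sum_{j\le l}k_j$ is supported on $i\le l$. Substituting $u_j=u_t+\sum_{l=j}^{t-1}g_lp_l$ therefore eliminates the old samples:

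$$\sum_{j<t}(k_j,u_j)=(K_{t-1},u_t)+\sum_{l<t}g_l(K_l,\nu\mathbf 1+\chi_l).\tag{14}$$

Let $A(i)=\sum_j|E[g_j\chi_j(i)]|$. The inequalities of Schwarz and Bessel give $\sum_iA(i)^2\le Q\delta^2$. Also $|EK_l(i)|\le A(i)$ and $E\|\sum_{j\le l}\bar g_j\chi_j\|^2\le Q\delta^2$. Hence $|K_l|_2\le2\sqrt Q\,\delta$.

The three parts of $(K_l,\chi_l)$ satisfy

$$\sum_lE(EK_l,\chi_l)^2\le\sum_iA(i)^2\sum_lq_{l-i}\le Q^2\delta^2,$$

$$\sum_lE\Big(\sum_{j<l}\bar g_j(\chi_j,\chi_l)\Big)^2\le\sum_j\bar g_j^2\sum_iq_{j-i}\sum_lq_{l-i}\le Q^2\delta^2,$$

$$\sum_l\bar g_l^2E\|\chi_l\|^4\le MQ^2\delta^2 .$$

The middle line uses the orthonormality of the products $\xi_{j-i}\xi_{l-i}$, for fixed $l$ and $j<l$. Schwarz's inequality in (14) now gives (13). ∎

## Appendix II
## Motion of the Mean Error

Scale the input so that $\sigma=1$. Write

$$x_k=\mu+\xi_k,\quad\boldsymbol\xi_j=\mathbf x_j-\mu\mathbf 1,\quad s_j=(\mathbf 1,\boldsymbol\xi_j),\quad B=N\mu^2,\quad n=N+B .$$

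Then $\Theta=N(1+B)$. Consider any procedure

$$u_{j+1}=u_j-g_j\mathbf x_j,\qquad\|u_j\|\le1,\tag{15}$$

in which $u_0$ is nonrandom and $g_j$ is a bounded function of the samples up to time $j$. Put $e_j=(\mathbf x_j,u_j)$ and

$$D(t)\triangleq\sum_{0\le j<t}E[ng_j^2+e_j^2/n].\tag{16}$$

Fix a horizon $H$ and a number $\delta$ with $D(H)\le\delta^2$. Two situations are treated together.

(i) The $x_k$ with $k<0$ are arbitrary fixed numbers. Unspecified sums over $j$ run over $4N\le j<H$.

(ii) All the $x_k$ are random, and $(\mathbf 1,u_0)=0$. Set $g_j=0$ and $u_j=u_0$ for $j<0$. Unspecified sums run over $0\le j<H$.

Let $G^2=\sum_{0\le l<H}Eg_l^2\le\delta^2/n$. Then

$$\sum_j\Big(\sum_{l=j-2N}^{j-1}|g_l|_2\Big)^2\le4N^2G^2\le4N\delta^2 .\tag{17}$$

Let $m_j=Eu_j$, and let $f_j$ be its projection on $\mathbf 1^\perp$. Extend both by zero for $i\ge N$. Define

$$\gamma_j(i)=E[g_j\xi_{j-i}],\qquad\Gamma_j(i)=\sum_{l=j-i}^{j-1}E[g_l\xi_{j-i}].$$

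Terms with $l<j-i$ may be added to the last sum, since they vanish. Norms and inner products always refer to the components $0\le i<N$. From the definitions,

$$\Gamma_j(0)=0,\qquad\Gamma_{j+1}(i+1)=\Gamma_j(i)+\gamma_j(i),\tag{18}$$

$$f_{j+1}=f_j-\gamma_j+\theta_j\mathbf 1,\qquad\theta_j=(\mathbf 1,\gamma_j)/N .\tag{19}$$

In situation (i), (19) holds for $j\ge N$. Bessel's inequality and (17) give

$$\sum_j\sum_{i<2N}\gamma_j(i)^2\le G^2,\qquad\sum_j\big(\|\Gamma_j\|^2+\|f_j-f_{j-2N}\|^2\big)\lesssim N\delta^2 .\tag{20}$$

Now multiply the identity $(\mathbf x_j,u_{j-2N})=e_j+\sum_{l=j-2N}^{j-1}g_l(\mathbf x_j,\mathbf x_l)$ by $\xi_{j-i}$, where $0\le i<2N$, and take expectations. Since $u_{j-2N}$ is independent of the samples from time $j-2N$ on,

$$m_{j-2N}(i)=B\Gamma_j(i)+r_j^0(i)+\rho_j(i),\tag{21}$$

where

$$r^0_j(i)=E[e_j\xi_{j-i}]+\sum_{l=j-2N}^{j-1}E[g_l(\boldsymbol\xi_j,\boldsymbol\xi_l)\xi_{j-i}],$$

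$$\rho_j(i)=\mu\sum_{l=j-2N}^{j-1}E[g_l(s_j+s_l)\xi_{j-i}].$$

These remainders satisfy

$$\sum_j\sum_{i<2N}r_j^0(i)^2\lesssim n\delta^2,\qquad\sum_j\rho_j(i)^2\lesssim B\delta^2\quad\text{for each }i<2N.\tag{22}$$

To prove this, apply Bessel's inequality to the first term of $r^0$. Pair the second term with an arbitrary array $z_j(i)$. The result is $\sum_lE[g_lZ_l]$, where

$$Z_l=\sum_{l<j\le l+2N}\ \sum_{k<N}\ \sum_{i<2N}z_j(i)\,\xi_{l-k}\xi_{j-k}\xi_{j-i}.$$

The three subscripts determine $(j,k,i)$, and the first two are distinct. In either contraction in (12), each entry $z_j(i)$ occurs at most once, and each inner sum has at most $2N$ terms. Hence

$$EZ_l^2\lesssim N\sum_{l<j\le l+2N}\sum_iz_j(i)^2.$$

The pairing is therefore $\lesssim NG(\sum z_j(i)^2)^{1/2}$, and duality gives the first bound.

For the second bound, pair $\rho_j(i)$ with a sequence $z_j$. This gives $\mu\sum_lE[g_lZ_l]$, now with $Z_l=\sum_{l<j\le l+2N}z_j(s_j+s_l)\xi_{j-i}$. By (11), $EZ_l^2\lesssim N\sum_{l<j\le l+2N}z_j^2$. Thus $\sum_j\rho_j(i)^2\lesssim\mu^2N^2G^2\le B\delta^2$, and (22) is proved.

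It remains to compare $m_j$ with $f_j$. With $U_j=(\mathbf 1,u_j)$,

$$\mu U_j=e_j-(\boldsymbol\xi_j,u_{j-N})+\sum_{l=j-N}^{j-1}g_l\{\mu s_j+(\boldsymbol\xi_j,\boldsymbol\xi_l)\}.\tag{23}$$

Take expectations, and sum the squares over $j$. The second term has mean zero. The terms containing $e_j$ and $\mu s_j$ contribute at most $n\delta^2$ and $BN^2G^2$, respectively. The last contributes at most $N^2G^2$ by duality, because

$$E\Big(\sum_{l<j\le l+N}z_j(\boldsymbol\xi_j,\boldsymbol\xi_l)\Big)^2=N\sum_{l<j\le l+N}z_j^2.$$

For $B\ge1$, division by $B$ yields

$$\sum_j\|m_j-f_j\|^2=\sum_j(EU_j)^2/N\lesssim N\delta^2 .\tag{24}$$

In situation (i), this argument covers all $2N\le j<H$. Combining (20)–(22) and (24), one obtains, for $B\ge1$ and $0\le i<2N$,

$$f_j(i)=B\Gamma_j(i)+r_j(i)+\rho_j(i),\qquad\sum_j\sum_{i<2N}r_j(i)^2\lesssim n\delta^2 .\tag{25}$$

## Appendix III
## Upper Estimate of Identification Time

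The main step shows that the corrections and the output errors cannot both remain small for a time of order $\Theta$.

**Lemma 3.** *In situation (i), let $\|u_0\|=1$ and $H=\lceil2000\,\Theta\rceil$. Then*

$$D(H)+\sqrt B\,D(5N)\ge c_0,\tag{26}$$

*where $c_0>0$ depends only on $M$.*

*Proof.* Denote the left side by $\delta^2$, and suppose that $\delta$ is small. Apply Lemma 2 with $p_j=\mathbf x_j/\sqrt n$, gains $\sqrt n\,g_j$, $\nu=\mu/\sqrt n$, and $Q=5$. It gives $\|m_t\|^2\ge3/4$ for all $t\le5N$.

Let $B_0\ge1$ be a constant depending on $M$, chosen below. If $B\le B_0$, sum the squares of (21) over $i<N$ and $4N\le j<5N$. By (20) and (22), $3N/4\le C(M,B_0)N\delta^2$, which proves the lemma in this case.

Let $B>B_0$. By (24), some $t_0\in[4N,5N)$ has $\|f_{t_0}\|^2\ge1/2$. Put $T=H-2N$, so that $2000NB\le T-t_0\lesssim NB$. With $\Delta_j=\|f_j-B\Gamma_j\|^2$, (22), (25), and $\|f_j\|\le1$ give

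$$\sum_j\Delta_j\lesssim NB\delta^2,\qquad\sum_j\|\Gamma_j\|^2\lesssim N/B .\tag{27}$$

*1) Outflow at the last tap.* Let $L=\lceil N/B\rceil$, so that $L\le N$ and $n/2\le BL\le n$. For $0\le k<L$, (18) and (25) give

$$\Gamma_j(N)=-B^{-1}(r_{j+k}+\rho_{j+k})(N+k)-\sum_{0\le p<k}\gamma_{j+p}(N+p).$$

Square, sum over $j$, and average over $k$. It follows that

$$\sum_{j=t_0}^T\Gamma_j(N)^2\lesssim B^{-2}\Big(\frac{n\delta^2}L+B\delta^2\Big)+LG^2\lesssim\frac{\delta^2}B .\tag{28}$$

*2) A weighted energy.* Let $(\cdot,\cdot)_\omega$ be the inner product with weights $\omega_i=1+i/N$, and put

$$V_j=\|f_j\|_\omega^2+B\|\Gamma_j\|_\omega^2 .$$

By (18),

$$\|\Gamma_j+\gamma_j\|_\omega^2=\|\Gamma_{j+1}\|_\omega^2-N^{-1}\|\Gamma_{j+1}\|^2+\omega_{N-1}\Gamma_{j+1}(N)^2 .$$

Use (19) and (25), and discard the nonnegative squares of increments. The terms $B(\Gamma_j,\gamma_j)_\omega$ cancel, leaving

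$$V_{j+1}-V_j\ge\frac BN\|\Gamma_{j+1}\|^2-2B\Gamma_{j+1}(N)^2-2(r_j+\rho_j,\gamma_j)_\omega+2\theta_j(f_j,\mathbf 1)_\omega .\tag{29}$$

This is to be summed over $t_0\le j<t$, where $t\le T$. By (28), (25), and (20), the outflow term and the term containing $r_j$ contribute $O(\delta^2)$. The terms containing $\theta_j$ and $\rho_j$ require summation by parts.

*3) The term containing $\theta_j$.* Put $S_j=(\mathbf 1,\Gamma_j)$ and $\Omega_j=(f_j,\mathbf 1)_\omega$. Then

$$N\theta_j=S_{j+1}-S_j+\Gamma_{j+1}(N),\qquad|\Omega_j|\le2\sqrt N,\qquad|\Omega_{j+1}-\Omega_j|\le2\sqrt N\|\gamma_j\|.$$

Since $|S_j|\le\sqrt N\|\Gamma_j\|$, summation by parts with (27) and (28) gives

$$\begin{aligned}\Big|\sum_{j=t_0}^{t-1}\theta_j\Omega_j\Big|&\lesssim\|\Gamma_{t_0}\|+\|\Gamma_t\|+\sum_{j=t_0}^{t-1}\Big(\|\Gamma_{j+1}\|\|\gamma_j\|+\frac{|\Gamma_{j+1}(N)|}{\sqrt N}\Big)\\&\lesssim B^{-1/2}(V_{t_0}+V_t)^{1/2}+\delta .\end{aligned}$$

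*4) The term containing $\rho_j$.* One has $\sum_{j=t_0}^{t-1}(\rho_j,\gamma_j)_\omega=\mu\sum_lE[g_lZ_l]$, where

$$Z_l=\sum_{j\in[t_0,t)\cap(l,l+2N]}(s_j+s_l)\sum_{i<N}\omega_i\gamma_j(i)\xi_{j-i}=\sum_{a,d}A_{ad}\xi_a\xi_d .$$

Here $\xi_a$ comes from $s_j+s_l$, $d=j-i$, and both indices lie in $(l-N,l+2N]$. Each $A_{ad}$ consists of at most two sums of the form $\sum_{p\le j<q}\omega_{j-d}\gamma_j(j-d)$. In these sums, $[p,q)\subset[t_0,t)\cap[d,d+N)$ and

$$p,q\in\{t_0,\ t,\ l+1,\ l+2N+1,\ a,\ a+N,\ d,\ d+N\}.$$

Put $\tilde\Gamma_p(d)=\Gamma_p(p-d)$ if $t_0\le p\le t$ and $0\le p-d<N$, and put $\tilde\Gamma_p(d)=0$ otherwise. By (18), $\gamma_j(j-d)=\Gamma_{j+1}(j+1-d)-\Gamma_j(j-d)$. Summation by parts gives

$$|A_{ad}|\lesssim|\tilde\Gamma_a(d)|+|\tilde\Gamma_{a+N}(d)|+R_l(d),$$

where

$$R_l(d)=\sum_{p\in\{t_0,t,l+1,l+2N+1\}}|\tilde\Gamma_p(d)|+|\Gamma_{d+N}(N)|\,1_{\{t_0\le d+N\le t\}}+\frac1N\sum_p|\tilde\Gamma_p(d)| .$$

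The first two terms in the bound for $A_{ad}$ vanish when $a=d$. Hence, by (11),

$$EZ_l^2\lesssim\sum_{a,d}\{\tilde\Gamma_a(d)^2+\tilde\Gamma_{a+N}(d)^2\}+N\sum_dR_l(d)^2 .$$

Each $a$ or $d$ occurs for at most $3N$ values of $l$, and the last sum in $R_l(d)$ has at most $N$ nonzero terms. Therefore

$$\begin{aligned}\sum_lEZ_l^2&\lesssim N\sum_{j=t_0}^t\|\Gamma_j\|^2+N^2\Big(\|\Gamma_{t_0}\|^2+\|\Gamma_t\|^2+\sum_{j=t_0}^t\Gamma_j(N)^2\Big)\\&\lesssim\frac{N^2}B(1+V_{t_0}+V_t).\end{aligned}$$

Since $|\mu|GN/\sqrt B\le\delta$, the contribution of $\rho_j$ is $O(\delta(1+V_{t_0}+V_t)^{1/2})$.

*5) The contradiction.* Put $X_t=(B/N)\sum_{t_0<j\le t}\|\Gamma_j\|^2$. The preceding estimates show that

$$V_t\ge V_{t_0}+X_t-C(\delta+B^{-1/2})(1+V_{t_0}+V_t).$$

Choose $B_0$ so large, and suppose $\delta$ so small, that $C(\delta+B^{-1/2})\le1/16$. Since $V_{t_0}\ge1/2$, it follows that $2V_t\ge1/4+X_t$ for $t_0<t\le T$. In particular, $V_t\ge1/8$.

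On the other hand, the definition of $V_j$ gives

$$V_j\le6B^2\|\Gamma_j\|^2+4\Delta_j,\qquad V_j\le6+4\Delta_j .$$

Sum the first inequality over $t_0<j\le t$, using (27), and then apply the second. This yields

$$\frac{t-t_0}{48NB}\le X_t+C\delta^2\le12+8\Delta_t+C\delta^2 .$$

Averaging over $t_0<t\le T$ gives $1000/48\le12+C'\delta^2$, which is false for small $\delta$. ∎

*Passage to the learning method.* Burkholder's inequality[10] is used in the following form: for martingale differences $Y_k$ and $p\ge2$,

$$\Big|\sum Y_k\Big|_p\le C_p\Big(\sum|Y_k|_p^2\Big)^{1/2}.$$

For $\Lambda_j=\|\mathbf x_j\|^2/n$, it gives $E|\Lambda_j-1|^6\lesssim n^{-3}$.

Let the "curtailed procedure" be (1) with the correction omitted whenever $|\Lambda_j-1|>1/2$. It has the form (15) and is linear in $u_0$. Over $t$ steps, it differs from (1) with probability $O(tn^{-3})$.

At a retained step, $g_j=\alpha e_j/(n\Lambda_j)$, so (2) gives $ng_j^2+e_j^2/n\lesssim\|u_j\|^2-\|u_{j+1}\|^2$. At an omitted step, $g_j=0$ and $e_j^2/n\le\Lambda_j\lesssim|\Lambda_j-1|^6$. Thus, even for a random $u_0$ with $\|u_0\|\le1$,

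$$D(t)\lesssim1-E\|u_t\|^2+tn^{-3}.\tag{30}$$

Consider now a cycle starting at time $-N$. Condition on the earlier samples, and normalize $\|u_{-N}\|=1$. Run (1) for $N$ steps, and the curtailed procedure thereafter. The vectors $\mathbf x_j$ with $j\ge0$ are unaffected by the conditioning, so (30) applies.

Let $J=\lceil1+B\rceil$ and $H'=H+5NJ$. Note that $H'\lesssim\Theta\le n^2$. Apply Lemma 3 at each instant $5Nk$, $0\le k<J$, conditionally on the past and after rescaling the error. The $J$ initial intervals of length $5N$ are disjoint, and $\|u_j\|$ is nonincreasing. Averaging over $k$ therefore gives

$$c_0E\|u_{H'}\|^2\le(1+\sqrt B/J)D(H')\lesssim1-E\|u_{H'}\|^2+n^{-1}.$$

Hence $E\|u_{H'}\|^2\le1-c_1$ for large $N$, where $c_1=c_1(\alpha,M)\in(0,1)$. Returning to (1) changes this by $O(n^{-1})$.

Thus, for $N\ge N_0$, each cycle of $N+H'$ steps multiplies the conditional mean-square error by at most $1-c_1/2$. Iteration proves (5) and the upper bound in (6).

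## Appendix IV
## Lower Estimates of Identification Time

The matrix carrying $u_0$ to $u_j$ fixes every vector orthogonal to $\mathbf x_0,\dots,\mathbf x_{j-1}$. Its squared Frobenius norm is therefore at least $N-j$. Averaging over the coordinate vectors gives, for any input,

$$\tau(\varepsilon)\ge(1-\varepsilon^2)N .\tag{31}$$

This proves the lower bound in (6) when $B$ is bounded. For large $B$, a slowly decaying error is constructed.

The functions $N^{-1}\sum_{k=0}^{N-1}e^{\lambda k/N}-1$ converge locally uniformly to $(e^\lambda-1)/\lambda-1$. By Hurwitz's theorem, for large $N$ they have zeros $\lambda_N\to\lambda_*$. Put

$$\hat\zeta(i)=C_Ne^{\lambda_N(N-1-i)/N},\qquad\zeta=\hat\zeta-C_N\mathbf 1,\qquad h=(e^{\lambda_N/N}-1)/B,$$

where $C_N>0$ is chosen so that $\|\zeta\|=1$. Then $\sum_i\zeta(i)=0$ and $\zeta(N-1)=0$. Riemann sums show that $\|\hat\zeta\|\lesssim1$. Also $NBh\to\lambda_*$, so $|1+h|\ge1$ for large $N$.

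Run the curtailed procedure from $u_0=\bar\zeta$ up to time $\kappa NB$, where $\kappa>0$ is fixed. By (30), situation (ii) applies to the real and imaginary parts, with $\delta\lesssim1$ for large $N$. Extend the inner product bilinearly, and put $F_j=(\zeta,f_j+\Gamma_j)$, so that $F_0=1$. By (18) and (19),

$$F_j-F_{j-1}=\sum_{i=1}^{N-1}\{\zeta(i)-\zeta(i-1)\}\Gamma_j(i)=-hB(\hat\zeta,\Gamma_j).$$

Since $(\hat\zeta,f_j)=(\zeta,f_j)$, (25) turns this into

$$(1+h)F_j=F_{j-1}+h\{(\zeta,\Gamma_j)+(\hat\zeta,r_j+\rho_j)\}.$$

Consequently, by (20) and (25), for $t\le\kappa NB$,

$$|F_t-(1+h)^{-t}|\lesssim\sqrt\kappa\,\Big(\frac{n+\sum_{j\le t}\|\rho_j\|^2}{NB}\Big)^{1/2},\qquad|u_t|_2\ge|F_t|-\|\Gamma_t\| .\tag{32}$$

By (22), the right side of the first inequality is $O(\sqrt\kappa)$. Choose $\kappa$ so small that $|F_t|\ge0.9$ throughout. By (20), once $B$ exceeds a constant, some $t\in[\kappa NB/2,\kappa NB]$ has $\|\Gamma_t\|\le0.1$. At that instant, $E\|u_t\|^2\ge0.64$.

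For large $N$, the corresponding value for (1) exceeds $1/4$. By linearity, the same is true for the normalized real part or the normalized imaginary part of $u_0$. Hence $\tau(1/2)\ge\kappa NB/2$, and (6) is proved.

*Proof of (7).* Constants may now depend on the distribution and on $\kappa$, and $B$ is of order $N$. It suffices to prove, for each real $u_0\perp\mathbf 1$ with $\|u_0\|\le1$, the uniform estimate

$$\sum_{j\le\kappa NB}\|\rho_j\|^2=o(N^2).\tag{33}$$

Indeed, take $0<\kappa'<\kappa<\ln\varepsilon^{-1}/\operatorname{Re}\lambda_*$. By (20), some $t\in[\kappa'NB,\kappa NB]$ has $\|\Gamma_t\|=o(1)$. Then (32) and (33) give $|u_t|_2\ge e^{-\kappa\operatorname{Re}\lambda_*}-o(1)$. As before, $\tau(\varepsilon)\ge\kappa'NB$ for large $N$, which implies (7).

To prove (33), put $\eta=1/20$. Consider the event on which no correction is omitted and, for all the indices involved,

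$$\Big|\sum_{a\in I}\xi_a\Big|\le N^\eta|I|^{1/2},\qquad|(\boldsymbol\xi_j,\boldsymbol\xi_l)|\le N^{1/2+\eta},\qquad|(\boldsymbol\xi_j,u_{j-N})|\le N^\eta .$$

Here $I$ is any interval of length at most $N$, and $0<j-l\le N$. Each expression is a sum of martingale differences. The inequalities of Burkholder and Markov, with a union bound, show that the event fails with probability $O(N^{-K})$ for every $K$.

On this event, $\sum e_j^2\lesssim N$ and $\sum g_j^2\lesssim1/N$. Hence $A_j=\sum_{l=j-2N}^{j-1}|g_l|$ satisfies $\sum A_j^2\lesssim N$, and (23) gives $\sum U_j^2\lesssim N^{2+2\eta}$.

Let $W_j=\sum_{l=j-2N}^{j-1}g_l(s_j+s_l)$ and $k=\lceil N^{0.7}\rceil$. Divide the range of $l$, at fixed offsets from $j$, into $O(N/k)$ intervals $[p,q)$ of length at most $k$. On each interval, $|s_l-s_p|\lesssim N^\eta\sqrt k$, and (15) gives

$$N\mu\sum_{p\le l<q}g_l=U_p-U_q-\sum_{p\le l<q}g_ls_l .$$

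Therefore

$$|W_j|\lesssim(N^\eta\sqrt k+N^{2\eta})A_j+N^{\eta-1/2}\sum_p|U_p|,$$

where $p$ runs over all the endpoints. It follows that

$$\sum_jW_j^2\lesssim kN^{1+2\eta}+N^{1+4\eta}+N^{3+4\eta}k^{-2}\lesssim N^{1.8}.$$

The exceptional event contributes $o(1)$ to $\sum EW_j^2$, because the fourth moments of $W_j$ grow at most polynomially in $N$. Finally, $\|\rho_j\|^2\le\mu^2EW_j^2$ by Bessel's inequality. This proves (33) and completes Theorem 1. ∎

## Appendix V
## Convergence for Symmetric Inputs

*Proof of Theorem 2.* The signs $\xi_a$ are independent, fair, and independent of the amplitudes. Put $q_a=\max_i\pi_{a+i}(i)$.

A window containing $x_a$ contains either the $\lceil(N+1)/2\rceil$ samples ending at $a$ or those beginning at $a$. By exchangeability, $Eq_a\le4/N$. Hence $\sum_{0\le a<4N}q_a\le Q\triangleq96$ with probability at least $5/6$.

Let $P_r=\sum_{rN\le a<(r+1)N}x_a^2$. With probability at least $1/3$, $P_2\ge\max(P_1,P_3)$. In that case every window meeting $[2N,3N)$ has squared norm at most $2P_2$. Thus, with probability at least $1/6$,

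$$\sum_{0\le a<4N}q_a\le Q,\qquad\sum_{2N\le j<4N}\pi_j(i)\ge\tfrac12\quad\text{for every }i .\tag{34}$$

Condition on amplitudes satisfying (34) and on the signs before time $0$, and let $\|u_0\|=1$. Put

$$g_j=\alpha(\phi_j,u_j),\qquad\delta^2=5\sum_{j<4N}E(\phi_j,u_j)^2,\qquad z=Eu_N.$$

All constants are now absolute. By Lemma 2 with $\nu=0$, $1-\|z\|^2\lesssim\delta+\delta^2$.

For $2N\le j<4N$, $\phi_j$ is independent of $u_N$, and

$$(\phi_j,u_N)=(\phi_j,u_j)+\sum_{N\le l<j}g_l(\phi_j,\phi_l).$$

Multiply by $(\phi_j,z)$, sum, and take expectations. By (34),

$$\tfrac12\|z\|^2\le\delta\sqrt Q\|z\|+\delta\Big(\sum_{l\ge N}EZ_l^2\Big)^{1/2},\qquad Z_l=\sum_{\substack{2N\le j<4N\\ j>l}}(\phi_l,\phi_j)(\phi_j,z).$$

The cubic form $Z_l$ has no terms with $a=b$. With $z$ extended by zero, its coefficients satisfy

$$|A_{abd}|\le(q_aq_bq_d)^{1/2}|z(l+b-a-d)|,\qquad0\le a,b,d<4N.$$

By Schwarz's inequality, the three sums in (12) are at most

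$$\sum_{a,b,d}q_aq_bq_d\,z(l+b-a-d)^2,\qquad Q\sum_{a,b}q_aq_b\,z(l+b-2a)^2,\qquad Q^2\sum_aq_a\,z(l-a)^2 .$$

Each sums over $l$ to at most $Q^3\|z\|^2$. Hence $\|z\|\lesssim\delta$. Together with $1-\|z\|^2\lesssim\delta+\delta^2$, this bounds $\delta$ below by a positive absolute constant.

By (2), the conditional mean-square error is thus multiplied by at most $1-c\alpha(2-\alpha)$. The event (34) involves only amplitudes with indices in $(-N,5N)$, so its translates by multiples of $6N$ are independent. Iterating over these translates, and then averaging over the amplitudes, proves (9).

The first lower bound is (31). For the second, the matrix carrying $u_0$ to $u_j$ has determinant $(1-\alpha)^j$. Its squared Frobenius norm is therefore at least $N|1-\alpha|^{2j/N}$. It remains to note that $-\ln|1-\alpha|\le\alpha(2-\alpha)$ when $|1-\alpha|\ge1/2$. ∎

*Proof of Theorem 3.* By (2), $\sum_j(\phi_j,u_j)^2$ is bounded by a constant. Hence so is $\sum_j\|u_j-u_{j-N}\|^2$, and so is $\sum_j(\phi_j,u_{j-N})^2$. Independence of the signs gives

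$$E(\phi_j,u_{j-N})^2=\sum_i\pi_j(i)\,Eu_{j-N}(i)^2 .$$

It follows that $\sum_j\pi_j(i)u_j(i)^2<\infty$ almost surely. Moreover, by (1),

$$|u_{j+1}(i)^2-u_j(i)^2|\le\alpha\pi_j(i)u_j(i)^2+(\alpha+\alpha^2)(\phi_j,u_j)^2 .$$

The right side is summable, so $u_j(i)^2$ converges. Under (10), its limit must be zero.

Conversely, suppose that (10) fails, and start at time $t$ from the $i$th coordinate vector. By (1), (2), and Schwarz's inequality,

$$|u_j(i)-1|^2\le\frac\alpha{2-\alpha}\sum_{l\ge t}\pi_l(i)\qquad(j\ge t).$$

For large $t$ the right side is less than $1/4$, and $u_j(i)$ does not tend to zero. ∎

---

[1] J. Nagumo and A. Noda, "A learning method for system identification," *IEEE Trans. Automatic Control*, vol. AC-12, pp. 282–287, 1967.

[2] S. Kaczmarz, "Angenäherte Auflösung von Systemen linearer Gleichungen," *Bull. Int. Acad. Polon. Sci. Lett. A*, 1937.

[3] D. T. M. Slock, "On the convergence behavior of the LMS and the normalized LMS algorithms," *IEEE Trans. Signal Processing*, vol. 41, 1993; K. Fujii and J. Ohga, "Equation for brief evaluation of the convergence rate of the normalized LMS algorithm," *IEICE Trans. Fundamentals*, vol. E76-A, 1993; T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

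[4] A. Weiss and D. Mitra, *IEEE Trans. Information Theory*, vol. 25, pp. 637–652, 1979; R. R. Bitmead and B. D. O. Anderson, *IEEE Trans. Automatic Control*, vol. 25, pp. 782–787, 1980; L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 32, 1994; Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995.

[5] S. Florian and A. Feuer, "Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case)," *IEEE Trans. Acoustics, Speech, and Signal Processing*, vol. 34, 1986; S. C. Douglas and W. Pan, "Exact expectation analysis of the LMS adaptive filter," *IEEE Trans. Signal Processing*, vol. 43, 1995; H. J. Butterweck, "A wave theory of long adaptive filters," *IEEE Trans. Circuits and Systems I*, vol. 48, 2001, which also treats the delay line as a medium of propagation; M. Rupp, "Asymptotic equivalent analysis of the LMS algorithm under linearly filtered processes," *EURASIP J. Adv. Signal Process.*, 2016:18.

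[6] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," arXiv:1604.07130; G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, and X. Wu, "Least squares regression with Markovian data: Fundamental limits and algorithms," arXiv:2006.08916.

[7] See R. Yu and J. Diakonikolas, "Tight convergence bounds for the classical Kaczmarz method," arXiv:2609.32034, and the references there.

[8] J. R. Glover, Jr., "Adaptive noise canceling applied to sinusoidal interferences," *IEEE Trans. Acoustics, Speech, and Signal Processing*, vol. 25, 1977.

[9] See J.-M. Coron, B. d'Andréa-Novel, and G. Bastin, "A strict Lyapunov function for boundary control of hyperbolic systems of conservation laws," *IEEE Trans. Automatic Control*, vol. 52, 2007.

[10] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probability*, vol. 1, 1973. The stated form follows from the square-function inequality and Minkowski's inequality.
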